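# Minimizing the Longest Cycle of an MDP under Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Markov Decision Process (MDP) with positive costs must satisfy a Linear Temporal Logic (LTL) formula almost surely, and must visit an optimizing proposition $\pi$ infinitely often. Earlier work minimizes the average cost of the cycles between these visits. We ask how slowly the most expensive of the first $N$ cycles can be made to grow. We prove that the best almost-sure bound is $(1/\Theta^\star+o(1))\log N$, where $\Theta^\star\in(0,\infty]$ is the decay rate of a deadline-miss probability, and we construct a deterministic policy that attains it. For communicating MDPs and the formula $\Box\Diamond\pi$, finite-memory policies can lose a factor equal to the number of states satisfying $\pi$, and the best stationary policy never loses more. For unit costs, $\Theta^\star$ can be approximated within $\delta$ in time polynomial in $1/\delta$ and the size of the product MDP. The same task is PSPACE-hard when $\delta$ is written in binary.

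## I. Introduction

A robot on a persistent mission repeats some event, such as a data upload, while obeying a temporal logic specification. The stretch between two such events is called a cycle. For deterministic models, Smith, Tůmová, Belta and Rus [1] minimized the cost of the longest recurring cycle. For MDPs, Ding, Smith, Belta and Rus [2] used the average cost per cycle instead, and Svoreňová, Černá and Belta [3] completed the solution of that problem.

The original criterion does not transfer directly, because one unavoidable random loop makes the longest cycle unbounded. Finitary and window objectives [4], [5] ask whether waiting times can be bounded, but do not rank policies when they cannot. Other work penalizes cycles that exceed fixed thresholds [6], or studies a single passage to a target over a long horizon [7]. Without control, the longest of $N$ geometric waiting times is of order $\log N$, as in the Erdős–Rényi law [8]. We ask for the best constant in front of $\log N$ that a controller can obtain. To our knowledge, this question has not been considered.

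One might expect the answer to come from the stationary policy whose cycle cost has the lightest tail. It does not. A controller can cut short a cycle that is about to set a record, at the price of starting the next cycle from a worse state. A record then requires bad luck in several cycles, and the corresponding exponents add.

The paper makes three contributions.

1. We show that the smallest probability of missing a deadline before returning to a base state has an exponential decay rate (Theorem IV.2). These rates determine the optimal growth of the longest cycle under an LTL constraint, and an optimal policy exists (Theorem V.3).
2. For communicating MDPs and the formula $\Box\Diamond\pi$, we determine the worst-case loss of finite-memory policies exactly (Prop. IV.8 and Sec. VI).
3. For unit costs we give an approximation scheme, and we prove that high precision is PSPACE-hard (Theorem V.4). The optimal average cost per cycle of a communicating MDP, in contrast, is the value of a linear program.

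Sec. II collects preliminaries and Sec. III states the problem. Sec. IV treats communicating MDPs. Sec. V adds the LTL constraint and analyzes the complexity. Sec. VI contains a case study, and Sec. VII concludes.

## II. Preliminaries

### A. Markov decision processes

An MDP has a finite state set $S$, finite control sets $U(s)$, transition probabilities $P(s,u,j)$, an initial state, and a labeling of the states by atomic propositions. Applying $u$ at $s$ incurs the cost $g(s,u)>0$. We call $j$ a *successor* of $(s,u)$ if $P(s,u,j)>0$.

Policies may use the whole history and may randomize. A *stationary* policy is a map $s\mapsto\mu(s)\in U(s)$. A *finite-memory* policy is implemented by a finite, possibly randomized, automaton. The MDP is *communicating* if every state can be reached from every state.

We use two standard facts [9].

- Maximal reachability probabilities are attained from all states by one stationary policy, and can be computed by linear programming.
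- In a communicating MDP, any nonempty set of states is reached under some stationary policy with a total cost that has an exponential tail. We call this *steering* to the set.

### B. LTL and accepting components

As in [2], an LTL formula $\phi$ is translated into a deterministic Rabin automaton. Let $\mathcal P$ be the reachable part of its product with the MDP. Policies, paths and costs of the MDP correspond to those of $\mathcal P$.

An *end component* is a communicating sub-MDP that is closed under its own controls. For a Rabin pair $(L,K)$, an *accepting maximal end component* (AMEC) $\mathcal C$ is maximal among the end components that avoid $L$ and meet $K$. Its states in $K$ form the set $K_{\mathcal C}$.

A path that eventually stays in $\mathcal C$ and visits $K_{\mathcal C}$ infinitely often satisfies $\phi$. Conversely, under any policy, almost every path that satisfies $\phi$ eventually uses only the states and controls of some AMEC [9].

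## III. Problem Formulation

Let $\phi=\Box\Diamond\pi\wedge\psi$, where $\psi$ is any LTL formula, and assume that some policy satisfies $\phi$ almost surely. Let $S_\pi$ be the set of states labeled $\pi$. Every visit to $S_\pi$ at a positive stage completes a cycle. Let $T_k$ be the cost of the $k$-th cycle, with $T_k=\infty$ if that cycle is never completed, and put
$$B_N=\max_{k\le N}T_k .$$

**Problem III.1.** Among the policies $M$ that satisfy $\phi$ almost surely, minimize
$$J(M)=\operatorname{ess\,sup}\ \limsup_{N\to\infty}\frac{B_N}{\log N}.$$

**Remark III.2 (Optimization criterion).** $J(M)$ is the least $c$ for which $M$ guarantees $B_N\le(c+o(1))\log N$ almost surely. Logarithms are natural. Every AMEC meets $S_\pi$, because $\phi$ implies $\Box\Diamond\pi$.

## IV. Solving the Deadline Problem in a Communicating MDP

In this section the MDP is communicating, $n=|S|$ and $m=|S_\pi|\ge1$. Let $p\in(0,1/2]$ be a lower bound on the positive transition probabilities, and set
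$$\kappa=\log(1/p),\qquad \varepsilon(D)=30\,n(\kappa+\log D)\,D^{-1/3}.$$
All norms are maximum norms.

### A. The deadline exponent

**Definition IV.1.** Fix a *base* $b\in S_\pi$ and a *deadline* $D$. An excursion from $b$ *succeeds* if it returns to $b$ and every cycle up to the first return costs at most $D$. Let $q_b(D)$ be the least probability, over all policies, that it does not succeed. Let $q(D)=\min_b q_b(D)$.

Adding the remaining budget of the current cycle to the state turns this into a finite reachability problem. Hence the minimum is attained by a policy that is stationary in the extended state.

**Theorem IV.2.** *The limit $\Theta_b=\lim_{D\to\infty}-D^{-1}\log q_b(D)$ exists in $(0,\infty]$. It is infinite only if $q_b(D)=0$ for all large $D$. If all costs equal 1, then either $q_b(2n)=0$, or $\Theta_b$ is finite and*
$$\bigl|-D^{-1}\log q_b(D)-\Theta_b\bigr|\le 2m\,\varepsilon(D)\quad\text{for all integers }D\ge2n. \tag{1}$$

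We call
$$\Theta=\max_b\Theta_b=\lim_{D\to\infty}-D^{-1}\log q(D)$$
the *deadline exponent* of the MDP.

The proof converts a good policy for one deadline into a good policy for any other. We do this first for one cycle and then for an excursion. Costs equal 1 until the end of Sec. IV-C.

### B. Rescaling a single cycle

Let $T$ be the first positive stage at which the state lies in $S_\pi$. For $w:S_\pi\to[0,\infty)$ define
$$x_t^w(s)=-\log\ \min E_s\bigl[\mathbf 1_{T>t}+\mathbf 1_{T\le t}\,e^{-w(s_T)}\bigr],$$
where the minimum is over policies.

Following [2], we separate the transitions that enter $S_\pi$ from the others. Introduce a copy $\bar j$ of each $j\in S_\pi$, and write $\bar j=j$ for $j\notin S_\pi$. For vectors indexed by the states and the copies, define
$$\Phi z(s)=-\log\min_{u}\sum_jP(s,u,j)e^{-z(\bar j)},\qquad \Phi_0z(s)=\max_u\ \min_{j:P(s,u,j)>0}z(\bar j).$$
Both maps leave the coordinates of the copies unchanged. Then $x_t^w$ is the restriction of $\Phi^t(0,w)$ to $S$.

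The map $\Phi$ is monotone and commutes with adding constants, so it is nonexpansive. The map $\Phi_0$ is monotone and positively homogeneous, and
$$\Phi_0\le\Phi\le\Phi_0+\kappa. \tag{2}$$
The map $\Phi$ is not homogeneous. The next proposition is our substitute for homogeneity.

**Proposition IV.3.** *Let $\|\Phi Y-Y\|\le\kappa$, $c\ge1$, $D\ge1$ and $\gamma=2\kappa+\log(2D)$. There is a vector $\hat Y$ with*
$$\|\hat Y-cY\|\le2cn\gamma,\qquad \|(\Phi\hat Y-\hat Y)-(\Phi Y-Y)\|\le1/D .$$

*Proof.* Sort the at most $2n$ coordinates of $Y$, and split them into clusters at the gaps larger than $\gamma$. To obtain $\hat Y$, multiply the smallest coordinate and these large gaps by $c$, and keep the other gaps. This gives the first bound.

The second bound is trivial on the copies. For $s\in S$, put $\rho_u(Y)=\sum_jP(s,u,j)e^{Y(s)-Y(\bar j)}$. Then
$$\min_u\rho_u(Y)=e^{Y(s)-\Phi Y(s)}\in[e^{-\kappa},e^{\kappa}].$$
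If $\bar j$ lies in a lower cluster than $s$ for some successor $j$, then $\rho_u(Y)$ and $\rho_u(\hat Y)$ are both at least $pe^\gamma\ge2e^\kappa$. For every other control, the terms from the cluster of $s$ agree, and the remaining terms sum to at most $e^{-\gamma}$ for either vector.

Both minima are therefore attained by controls of the second kind, and they differ by at most $e^{-\gamma}$. Their logarithms differ by at most $2e^{\kappa-\gamma}\le1/D$. ∎

Applying this at every stage would accumulate too much error. We apply it instead to a few long implicit steps. The comparison of implicit and explicit steps below is a standard argument for nonexpansive maps [10], [11].

**Proposition IV.4.** *If $\Phi_0y=y$ and $D\le D'$ are positive integers, then*
$$\bigl\|\Phi^D(Dy)/D-\Phi^{D'}(D'y)/D'\bigr\|\le\varepsilon(D).$$

*Proof.* For $\beta>0$, let $R_\beta X$ be the solution $Y$ of $Y=X+\beta(\Phi Y-Y)$. It is the fixed point of the contraction $Y\mapsto(X+\beta\Phi Y)/(1+\beta)$. This representation shows that $R_\beta$ is nonexpansive and that $\|R_\beta X-X\|\le\beta\|\Phi X-X\|$.

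Suppose $\|\Phi X-X\|\le\kappa$. Then consecutive iterates $X_i=R_\beta^iX$ differ by at most $\beta\kappa$, so $\|\Phi X_i-X_i\|\le\kappa$. The distances $a_{i,t}=\|X_i-\Phi^tX\|$ satisfy
$$a_{0,t}\le\kappa t,\qquad a_{i,0}\le\kappa\beta i,\qquad a_{i,t}\le\frac{a_{i-1,t}+\beta a_{i,t-1}}{1+\beta}.$$
The function $(t-\beta i)^2+t+\beta^2i$ satisfies the last relation with equality. By induction and concavity of the square root,
$$a_{i,t}\le\kappa\sqrt{(t-\beta i)^2+t+\beta^2i}. \tag{3}$$

Now take $k=\lceil D^{2/3}\rceil\le D$, $\beta=D/k$ and $c=D'/D$. Let $X_i=R_\beta^i(Dy)$ and $X_i'=R_{c\beta}^i(D'y)$. By (2), the bound (3) applies to both sequences. It shows that $X_k/D$ is within $\kappa\sqrt{2/k}$ of $\Phi^D(Dy)/D$, and that $X'_k/D'$ is within the same distance of $\Phi^{D'}(D'y)/D'$.

For $i\ge1$, apply Prop. IV.3 to $Y=X_i$. We have $\hat Y=R_{c\beta}\hat X$ for $\hat X=\hat Y-c\beta(\Phi\hat Y-\hat Y)$. Since $cX_{i-1}=cY-c\beta(\Phi Y-Y)$,
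$$\|\hat X-cX_{i-1}\|\le2cn\gamma+c\beta/D.$$
Nonexpansiveness of $R_{c\beta}$ then gives
$$\|cX_i-X_i'\|\le\|cX_{i-1}-X'_{i-1}\|+4cn\gamma+c\beta/D .$$
The distance in the statement is thus at most $2\kappa\sqrt{2/k}+4kn\gamma/D+1/D$. This is at most $\varepsilon(D)$, because $k\le2D^{2/3}$, $\gamma\le3\kappa+\log D$ and $\kappa\ge\log 2$. ∎

**Proposition IV.5.** *For integers $D,D'\ge2n$, $c=D'/D$ and $w\ge0$,*
$$x^{cw}_{D'-n}\ge c\,x_D^w-D'\varepsilon(\min\{D,D'\})-2n\kappa .$$

*Proof.* Let $z=(0,w)$. Since $\Phi_0z\ge z$, the sequence $\Phi_0^tz$ is nondecreasing. For $a>0$, the set $\{s\in S:\Phi_0^tz(s)\ge a\}$ grows with $t$ and determines the next such set. It is therefore constant from $t=n$ on.

Hence $y=\Phi_0^nz$ is a fixed point of $\Phi_0$. It satisfies $z\le y$ and, by (2), $cy\le\Phi^n(cz)$. Consecutive iterates $\Phi^t(cy)$ differ by at most $\kappa$, so
$$\Phi^{D'-n}(cz)\ge\Phi^{D'-2n}(cy)\ge\Phi^{D'}(cy)-2n\kappa .$$
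Apply Prop. IV.4 to $y/D$ and use $\Phi^Dy\ge\Phi^Dz$. ∎

### C. Rescaling an excursion

An excursion can contain arbitrarily many cycles, so the errors of Prop. IV.5 cannot simply be summed. The rescaled policy must also actually return to the base. We extract from an optimal policy a potential and a family of short return paths, which resolve both difficulties.

**Proposition IV.6.** *Let $D\ge2n$ be an integer and let $f$ be a real number with $0\le f\le-\log q_b(D)$. There is a function $W:S\to[0,f]$ with $W(b)=f$ such that:*

1. *$x_D^w\ge W-\log2$, where $w$ is the restriction of $W$ to $S_\pi$.*
2. *Each $i\in S_\pi$ has a path to $b$ of between 1 and $n$ steps, on which every successor $j$ of every state-control pair satisfies $W(j)\ge W(i)-\kappa$.*

*Proof.* Let $F(s,t)$ be the least failure probability from the extended state $(s,t)$, in which $t$ stages remain in the current cycle. Thus $F(s,0)=1$ and $F(b,D)=q_b(D)$, and $F$ is nonincreasing in $t$. Entering $j\in S_\pi\setminus\{b\}$ leads to $(j,D)$. Entering $b$ leads to an absorbing success state with $F=0$. Set
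$$W(s)=\min\{f,\,-\log F(s,D)\}.$$

The terminal value $e^{-w(j)}$ exceeds the value of $F$ after entering $j$ by at most $e^{-f}$. Hence $e^{-x_D^w(s)}\le F(s,D)+e^{-f}\le2e^{-W(s)}$, which is the first claim.

For the second claim, fix an optimal stationary policy of the extended MDP. We have $F(i,D)<1$, because the MDP is communicating and $D\ge n$. Consider the extended states reachable from $(i,D)$ under this policy by transitions that do not increase $F$.

Suppose success is not among them. The value of $F$ at each of them is the average over its successors, so those with the least value form a closed set. Success is unreachable from this set, so $F=1$ on it. This contradicts $F(i,D)<1$.

There is thus a path to success along which $F\le F(i,D)$. Every extended successor of a step of this path has $F\le F(i,D)/p$. By monotonicity in $t$, the underlying state $j$ has $W(j)\ge W(i)-\kappa$. For $j=b$ this holds because $W(b)=f$. Project the path to $S$ and erase its loops, keeping both endpoints when $i=b$. ∎

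**Proposition IV.7.** *For $D$ and $f$ as above and every integer $D'\ge2n$,*
$$-\frac{\log q_b(D')}{D'}\ge\frac fD-2m\,\varepsilon_0,\qquad\text{where }\varepsilon_0=\varepsilon(\min\{D,D'\}).$$

*Proof.* Let $c=D'/D$. We define a policy for the deadline $D'$ that proceeds in rounds. A round starts at some $i\in S_\pi$, and applies the controls of the path of Prop. IV.6 for as long as the state follows that path.

- If the path is completed, the round ends at $b$.
- If the state leaves the path to $j\in S_\pi$, the round ends at $j$.
- If it leaves the path to $j\notin S_\pi$, the policy attaining $x^{cw}_{D'-n}(j)$ takes over. The round ends on reaching $S_\pi$. If this does not happen within $D'-n$ stages, it ends in a failure state $\dagger$.

A round that does not fail contains only cycles of length at most $D'$. Let $Q(i,j)$ be the probability that a round from $i$ ends at $j$. Then $Q(i,b)\ge p^n$.

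Put $W(\dagger)=0$ and $\Delta=2c\kappa+D'\varepsilon_0+2n\kappa$. Conditioning on how the path is left, Props. IV.5 and IV.6 give $\sum_jQ(i,j)e^{-cW(j)}\le e^{\Delta-cW(i)}$. Therefore
$$Q(i,j)\le e^{\Delta-c(W(i)-W(j))}. \tag{4}$$

Run the chain $Q$ from $b$ until it returns to $b$ or fails. This happens almost surely, and the expected number of remaining rounds is always at most $p^{-n}$.

Erasing the loops of a failing trajectory yields a sequence $b,i_1,\dots,i_l,i_{l+1}=\dagger$ of distinct states, where $i_{h+1}$ follows the last visit to $i_h$. Summing over the times of these last visits, a given sequence has probability at most
$$Q(b,i_1)\prod_{h=1}^lp^{-n}Q(i_h,i_{h+1}).$$
Here $l+1\le m$, and there are at most $m^m$ sequences. The bounds (4) telescope, so
$$q_b(D')\le(mp^{-n}e^\Delta)^me^{-cf}.$$
Finally, $(\log m+n\kappa+\Delta)/D'\le\varepsilon_0+7n\kappa/\min\{D,D'\}\le2\varepsilon_0$. ∎

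*Proof of Theorem IV.2.* Assume first that costs equal 1. If $q_b(D)=0$ for some $D\ge2n$, then $f$ is arbitrary in Prop. IV.7, so $q_b(2n)=0$. Otherwise, apply Prop. IV.7 in both directions with the largest admissible $f$. It shows that $-D^{-1}\log q_b(D)$ is a Cauchy sequence, and it gives (1).

An integer cost $g(s,u)$ can be replaced by $g(s,u)$ unit steps through new states outside $S_\pi$. Rational costs reduce to integers by scaling. For real costs, choose rational $g'$ with $(1-\delta)g\le g'\le g$. Then
$$q_b^{g'}(D)\le q_b^g(D)\le q_b^{g'}((1-\delta)D),$$
and $\delta\to0$ gives the claims about the limit. Steering to $b$ shows that $\Theta_b>0$. ∎

### D. Stationary policies

In Sec. V we show that $1/\Theta$ is the optimal growth constant of a communicating MDP. The potential $W$ also tells us how close a stationary policy can come to it.

**Proposition IV.8.** *Some stationary policy satisfies $\limsup_N B_N/\log N\le m/\Theta$ almost surely from every initial state.*

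*Proof.* There are finitely many stationary policies. It therefore suffices to obtain the bound $1/\theta$ for each $0<\theta<\Theta/m$. By the reductions above, we may assume unit costs.

Fix $\theta<\theta'<\Theta/m$ and a base $b$ with $\Theta_b=\Theta$. For large $D$, apply Prop. IV.6 with $f=m\theta'D$. Among the numbers $0$ and $W(i)$, $i\in S_\pi$, two consecutive ones $a<a'$ differ by at least $\theta'D$. Let $I=\{i\in S_\pi:W(i)\ge a'\}$, which contains $b$.

Let $V_t(s)$ be the least probability from $s$ that $T>t$ or $s_T\notin I$. For $i\in I$,
$$V_D(i)\le e^{a-x_D^w(i)}\le2e^{-\theta'D}.$$
Put $H(s)=\min_{0\le t\le D}e^{\theta t}V_t(s)$, and let $t(s)$ be the smallest minimizer. Let $\mu(s)$ be an optimal first control for $V_{t(s)}(s)$. If $H(s)<1$, then $t(s)\ge1$, and the dynamic programming equation gives
$$e^\theta\Bigl[\sum_{j\notin S_\pi}P(s,\mu(s),j)H(j)+\sum_{j\in S_\pi\setminus I}P(s,\mu(s),j)\Bigr]\le H(s). \tag{5}$$

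Let $D\to\infty$ along a subsequence on which $I$ and $\mu$ are constant and $H$ converges. The set $Z$ of states where $H\to0$ contains $I$. By (5), it is closed under $\mu$. Fix one $D$ in the subsequence for which $H<1$ on $Z$.

From a state of $Z$, (5) makes $e^{\theta t}H(s_t)\mathbf 1_{T>t}$ a supermartingale. Hence $\Pr(T>t,\ H(s_t)>0)=O(e^{-\theta t})$. From a state with $H=0$, the number $t(s)$ strictly decreases until $S_\pi$ is reached. Therefore $\Pr(T>t)=O(e^{-\theta t})$ throughout $Z$.

Redefine $\mu$ outside $Z$ to steer to $Z$. The Borel–Cantelli lemma gives $\limsup_N B_N/\log N\le1/\theta$. ∎

## V. Minimizing the Longest Cycle under LTL Constraints

### A. The optimal policy

Each AMEC $\mathcal C$ is a communicating MDP, so it has a deadline exponent $\Theta_{\mathcal C}$. In the next two propositions, $n$, $m$ and $q$ refer to $\mathcal C$.

**Proposition V.1.** *Under any policy, almost every path that eventually uses only the states and controls of $\mathcal C$ satisfies $\liminf_N B_N/\log N\ge1/\Theta_{\mathcal C}$.*

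*Proof.* We may assume $\Theta_{\mathcal C}<\infty$. Fix a stage $t_0$, and for integer $D$ put $N(D)=t_0+m(1+\lceil D/q(D)\rceil)$.

Suppose that the path stays in $\mathcal C$ from stage $t_0$ on and that $B_{N(D)}\le D$. Then, for some base $b$, the first $\lceil D/q(D)\rceil$ excursions from $b$ after $t_0$ all succeed inside $\mathcal C$. Given the past, each does so with probability at most $1-q(D)$. The event thus has probability at most $me^{-D}$, and almost surely it occurs for only finitely many $D$.

Since $\log N(D)\sim\Theta_{\mathcal C}D$ and $B_N$ is nondecreasing, the claim follows for each $t_0$. ∎

Algorithm 1 matches this bound. As in [3], it alternates short visits to the accepting states with increasingly long periods of optimization.

> **Algorithm 1: Policy inside an AMEC $\mathcal C$**
>
> For each integer $D\ge n\max g$, in increasing order, execute phase $D$:
>
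> 1. Find a base $b$ with $q_b(D)=q(D)$ and an optimal stationary policy of the extended MDP.
> 2. Steer to $K_{\mathcal C}$, and then to $b$.
> 3. Set $r_D=\lfloor1/(D^2q(D))\rfloor$, or $r_D=2^{D^2}$ if $q(D)=0$.
> 4. Perform $r_D$ excursions from $b$ with the policy of step 1. When the deadline is missed, finish the current excursion by steering to $b$.

**Proposition V.2.** *Under Algorithm 1, almost surely $K_{\mathcal C}$ is visited infinitely often and $B_N/\log N\to1/\Theta_{\mathcal C}$.*

*Proof.* Since $D\ge n\max g$, success has positive probability at the start of every cycle. Within a bounded number of stages, each cycle either ends or misses the deadline. Hence every excursion, and every phase, ends almost surely. Step 2 is therefore executed infinitely often.

The probability that an excursion of phase $D$ fails is at most $r_Dq(D)\le D^{-2}$. The probability that step 2 costs more than $D$ is exponentially small. By Borel–Cantelli, for all large $D$ every cycle of phase $D$ costs at most $D$.

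Such a cycle has index greater than $r_{D-1}$, and $D^{-1}\log r_{D-1}\to\Theta_{\mathcal C}$ by Theorem IV.2. Thus $\limsup_N B_N/\log N\le1/\Theta_{\mathcal C}$. Prop. V.1 gives the other inequality. ∎

Let $\Theta^\star$ be the largest value $\theta$ among the $\Theta_{\mathcal C}$ such that the union of the AMECs with $\Theta_{\mathcal C}\ge\theta$ can be reached with probability 1.

**Theorem V.3.** *The optimal value of Problem III.1 is $1/\Theta^\star$, and a deterministic policy attains it. Moreover, every policy that satisfies $\phi$ almost surely has $\liminf_N B_N/\log N\ge1/\Theta^\star$ with positive probability.*

*Proof.* Reach an AMEC with $\Theta_{\mathcal C}\ge\Theta^\star$ almost surely, and run Algorithm 1 in it. By Prop. V.2, this policy satisfies $\phi$ almost surely and has $J\le1/\Theta^\star$.

Suppose a policy satisfies $\phi$ almost surely and violates the last claim. By Prop. V.1, almost all of its paths end in AMECs with $\Theta_{\mathcal C}>\Theta^\star$. This contradicts the maximality of $\Theta^\star$. ∎

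If the MDP is communicating and $\phi=\Box\Diamond\pi$, then Props. V.1 and V.2 apply to the MDP itself, with $K_{\mathcal C}=S_\pi$. In that case $\Theta^\star=\Theta$.

### B. Complexity of the optimal value

**Theorem V.4.** *Consider MDPs with unit costs and rational transition probabilities.*

1. *In time polynomial in $1/\delta$ and the size of $\mathcal P$, one can decide whether $\Theta^\star=\infty$, and otherwise compute $\Theta^\star$ within additive error $\delta$.*
2. *If the rational number $\delta>0$ is given in binary, it is PSPACE-hard to distinguish $\Theta^\star\ge2+\delta$ from $\Theta^\star\le2-\delta$. This holds even for communicating MDPs and $\phi=\Box\Diamond\pi$.*

*Proof of part 1.* In each AMEC, test whether $q(2n)=0$. If not, choose $D\ge2n$, polynomial in $n$, $\kappa$ and $1/\delta$, with $2m\varepsilon(D)\le\delta/2$. Compute $q(D)$ by linear programming and apply (1). The value $\Theta^\star$ is then found by almost-sure reachability tests. It is a maximum of minima of the $\Theta_{\mathcal C}$, so the error does not grow. ∎

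For part 2 we borrow an idea of Fearnley, Ibsen-Jensen and Savani [12] from priced timed games. Truth assignments are laid out along the time axis, and quantifiers are evaluated by waiting. Their games use prices on edges. These have no direct counterpart here, since a single transition contributes nothing to an exponent. We therefore need a different circuit.

Fix a base $b$, and let $F(s,t)$ be as in the proof of Prop. IV.6. A state $s\notin S_\pi$ *realizes* a continuous function $v$ on $[0,1]$ if, for some constant $h\ge1$,
$$\max_{h\le t\le D}\bigl|-D^{-1}\log F(s,t)-v(t/D)\bigr|\to0\quad\text{as }D\to\infty .$$
Such a $v$ is nondecreasing. For $t<h$, monotonicity gives $-D^{-1}\log F(s,t)\le v(0)+o(1)$.

**Proposition V.5.** *Every constant $w>0$ can be realized. If $s_1$ and $s_2$ realize functions $v_1$ and $v_2$ built by this proposition, and $r>0$, then one new state suffices to realize any of $\max(v_1,v_2)$, $\min(v_1,v_2)$,*
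$$\mathsf{Max}_rv_1(\tau)=\max_{0\le\sigma\le\tau}[v_1(\sigma)+r(\tau-\sigma)],\qquad \mathsf{Min}_rv_1(\tau)=\min_{0\le\sigma\le\tau}[v_1(\sigma)+r(\tau-\sigma)].$$

*Proof.* For the constant, let $s$ lead to a new state $i_w\in S_\pi$. This state leads to a state that repeats with probability $e^{-w}$ and otherwise moves to $b$. Then $F(s,t)=F(i_w,D)=e^{-w(D-1)}$ for $t\ge1$.

For the maximum, let the controller choose between $s_1$ and $s_2$. For the minimum, let a fair coin choose.

For $\mathsf{Max}_r$, give $s$ two controls. One moves to $s_1$. The other stays at $s$ with probability $e^{-r}$ and otherwise moves to $b$. Then
$$F(s,t)=\min\Bigl\{e^{-rt},\ \min_{0\le j<t}e^{-r(t-1-j)}F(s_1,j)\Bigr\},$$
which gives the claim.

For $\mathsf{Min}_r$, note that $w=v_1(0)$ is one of the constants already used. One control at $s$ moves to $i_w$. The other stays with probability $e^{-r}$ and otherwise moves to $s_1$. With $\rho=e^{-w(D-1)}$,
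$$F(s,t)=\min\{\rho,\ e^{-r}F(s,t-1)+(1-e^{-r})F(s_1,t-1)\}.$$
Let $h$ be the constant for $s_1$. For $h\le j<t$, induction gives
$$e^{-r(t-1-j)}\min\{\rho,(1-e^{-r})F(s_1,j)\}\le F(s,t)\le e^{-r(t-h)}\rho+\sum_{l=h}^{t-1}e^{-r(t-1-l)}F(s_1,l).$$
Optimize over $j$ and use $v_1\ge w$. Both bounds then have the exponent $\mathsf{Min}_rv_1(t/D)+o(1)$, uniformly in $t$. ∎

A *signal* is a function built by a circuit from rational affine functions, using negation, maximum, and the operations
$$\Lambda_\beta f(u)=\max_{0\le\sigma\le u}[f(\sigma)-\beta(u-\sigma)]\qquad(\beta>0\text{ rational}).$$
Minima are available through negation.

**Proposition V.6.** *Given a quantified Boolean formula with $k\ge1$ variables, one can construct in polynomial time a signal $f$ on $[0,2^k]$ and a rational $a>0$ with the following property. If the formula is true, then $f(2^k-\frac12)\ge a$. If it is false, then $f(2^k-\frac12)\le-a$.*

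*Proof.* Let $X$ be a Boolean word indexed by $j=0,\dots,2^k-1$. A signal $f$ *represents* $X$ with margin $a$ and blur $\eta$ if, on each interval $[j+\eta,j+1-\eta]$, we have $f\ge a$ when $X(j)$ is true and $f\le-a$ otherwise. For an integer $c$, the signal $c-u$ represents the word $[j<c]$ with margin and blur $\eta$. Negation, maximum and minimum implement the Boolean connectives.

*Windows.* For an integer $d\ge1$, let $O_dX(j)$ be the disjunction of $X(i)$ over $\max(0,j-d)\le i\le j$. Let $f$ represent $X$ with margin $a$ and blur $\eta\le1/20$. Put $\beta=a/(4\eta)$ and
$$f_1=\max(-a,\min(a,f)),\qquad f_2=\min\bigl(-a+\beta u,\,-\Lambda_\beta(-f_1)\bigr),\qquad f_3=\Lambda_{a/d}f_2 .$$
The signal $f_2$ starts at $-a$, lies below $f_1$, and rises with slope at most $\beta$. Hence $f_2\le-a/2$ on $[0,\eta]$, and also on $[i+\eta,i+1+\eta]$ whenever $X(i)$ is false. When $X(i)$ is true, $f_2=a$ on $[i+9\eta,i+1-\eta]$.

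Let $u\in[j+9\eta,j+1-9\eta]$.

- If $O_dX(j)$ is true, then some $\sigma\le u$ has $f_2(\sigma)=a$ and $u-\sigma\le d-8\eta$.
- If it is false, then every $\sigma\le u$ has $f_2(\sigma)\le-a/2$ or $u-\sigma\ge d+8\eta$.

So $f_3$ represents $O_dX$ with margin $8\eta a/d$ and blur $9\eta$.

*Digits.* Let $Z_i(j)$ state that the binary digit of $j$ with weight $2^i$ is 0. Then $Z_{k-1}=[j<2^{k-1}]$, and
$$Z_{i-1}=\bigl(O_{2^{i-1}}Z_i\wedge O_{2^{i-1}}\neg Z_i\bigr)\vee[j<2^{i-1}].$$
Indeed, the window sees both values of $Z_i$ exactly when $j$ lies in the first half of a block of length $2^i$ other than the first block.

*Quantifiers.* Write the formula as $Q_{k-1}z_{k-1}\cdots Q_0z_0\,\chi$. Let $Y_0(j)$ be the value of $\chi$ on the digits of $j$, and let $E_i(j)$ state that the lowest $i$ digits all equal 1. Define
$$Y_{i+1}=\begin{cases}O_{2^i}(Y_i\wedge E_i)&\text{if }Q_i=\exists,\\ \neg O_{2^i}(\neg Y_i\wedge E_i)&\text{if }Q_i=\forall.\end{cases}$$
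When $E_{i+1}(j)$ holds, the only indices in the window that satisfy $E_i$ are $j$ and $j-2^i$. They differ only in digit $i$. By induction, $Y_k(2^k-1)$ is the truth value of the formula.

Windows are nested fewer than $2k$ deep, so an initial blur of $9^{-2k-1}$ suffices. All margins and slopes have polynomially many bits. ∎

*Proof of Theorem V.4, part 2.* Take the circuit of Prop. V.6 and substitute $u=(2^k-\frac12)\tau$. Multiply all signals by a small positive rational, so that all intercepts and slopes of the affine inputs, and all parameters $\beta$, are at most $1/2$ in absolute value. For a rational $\delta\in(0,1/4]$ of polynomial size, the output $f_{\rm out}(1)$ is at least $2\delta$ if the formula is true, and at most $-2\delta$ otherwise.

For every signal $f$ of the circuit, we realize both functions $v_f^\pm(\tau)=1+\tau\pm f(\tau)$ by Prop. V.5.

- For $f=\alpha+\beta\tau$, apply $\mathsf{Max}_{1\pm\beta}$ to the constant $1\pm\alpha$.
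- Negation exchanges $v^+$ and $v^-$.
- A maximum of signals is a maximum of the $v^+$ and a minimum of the $v^-$.
- For $\Lambda_\beta f$, the two functions are $\mathsf{Max}_{1-\beta}v_f^+$ and $\mathsf{Min}_{1+\beta}v_f^-$.

Let $G$ be the number of gadgets. Change each parameter $r$ or $w$ by at most $\delta/G$, so that $e^{-r}$ and $e^{-w}$ become rationals of polynomial size. Build the MDP from these perturbed parameters. Each operation is 1-Lipschitz in its inputs and in its parameter, so the output changes by at most $\delta$.

Let $b$ move to the state that realizes the output $v^+$, and delete the states unreachable from $b$. The resulting MDP is communicating, and $|\Theta_b-2-f_{\rm out}(1)|\le\delta$.

It remains to exclude a better base. Every other state $i\in S_\pi$ is some $i_w$. An excursion from $i$ consists of an uncontrolled cycle to $b$, followed by a passage from $b$ to $i$. Each part can be completed on time with probability at least $1-q_i(D)$. Performing the two parts in the opposite order gives $q_b(D)\le2q_i(D)$. Hence $\Theta^\star=\Theta_b$, which completes the reduction. ∎

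## VI. Case Study

Consider a robot that uploads data over an unreliable link and carries $m-1$ single-use reserves. Spending a reserve guarantees an upload. A successful ordinary upload restores all reserves.

The states are $S_\pi=\{1,\dots,m\}$ and $a_1,\dots,a_m$. All costs equal 1, and $\phi=\Box\Diamond\pi$. State $i$ moves to $a_i$, where the following controls are available.

| Control | Available | Effect |
|---|---|---|
| try | always | go to state $1$ or stay at $a_i$, each with probability $1/2$ |
| spend | $i<m$ | go to state $i+1$ |

*Finite memory.* A finite-memory policy induces a finite Markov chain, which almost surely enters a recurrent class. Let $i$ be the largest index such that $a_i$ occurs in that class. No reserve is spent at $a_i$ in the class. The cycles starting at $i$ therefore have independent costs, each equal to 1 plus a geometric variable with parameter $1/2$, and they have positive frequency.

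The maximum of $\epsilon N$ such geometric variables is at most $(1-\delta)\log_2N$ with probability at most $\exp(-\epsilon N^\delta)$. Every finite-memory policy thus has, almost surely,
$$\liminf_N B_N/\log N\ge1/\log2 .$$

*The optimum.* For a deadline $D$, try $D-2$ times and then spend a reserve, if one is left. An excursion from state 1 fails only if all tries fail in $m$ consecutive cycles. Hence $q_1(D)\le2^{-m(D-2)}$ and $\Theta\ge m\log2$. Prop. IV.8, combined with the finite-memory bound, gives the reverse inequality. Algorithm 1 therefore achieves
$$B_N\sim\frac{\log_2N}{m}\quad\text{almost surely.}$$

The factor $m$ in Prop. IV.8 is thus exact for every $m$, even if randomization and any finite memory are allowed. In particular, a stationary policy that minimizes the average cost per cycle loses at least this factor here.

## VII. Conclusions

The bottleneck criterion for deterministic systems extends to MDPs on the scale $\log N$. Under an almost-sure LTL constraint, its optimal value is determined by the deadline exponents of the accepting components, and it is attained by a policy whose deadline grows slowly. This policy can spread a rare delay over several cycles, and thereby outperform every finite-memory policy.

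Two questions remain open. We have not proved an upper bound that matches the PSPACE-hardness of high-precision approximation. We also do not know whether the exponent $1/3$ in (1) can be improved.

## References

[1] S. L. Smith, J. Tůmová, C. Belta, and D. Rus, "Optimal path planning under temporal logic constraints," IROS, 2010. arXiv:1007.2212.

[2] X. C. Ding, S. L. Smith, C. Belta, and D. Rus, "MDP optimal control under temporal logic constraints," technical report, 2011. arXiv:1103.4342.

[3] M. Svoreňová, I. Černá, and C. Belta, "Optimal control of MDPs with temporal logic constraints," CDC, 2013. arXiv:1303.1942.

[4] K. Chatterjee, T. A. Henzinger, and F. Horn, "Stochastic games with finitary objectives," MFCS, 2009.

[5] T. Brihaye, F. Delgrange, Y. Oualhadj, and M. Randour, "Life is random, time is not: Markov decision processes with window objectives," 2019. arXiv:1901.03571.

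[6] X. Guo, R. Singh, P. R. Kumar, and Z. Niu, "A high reliability asymptotic approach for packet inter-delivery time optimization in cyber-physical systems," MobiHoc, 2015. arXiv:1504.03076.

[7] G. Ashkenazi-Golan, J. Flesch, A. Predtetchinski, and E. Solan, "Reachability and safety objectives in Markov decision processes on long but finite horizons," 2019. arXiv:1911.05578.

[8] P. Erdős and A. Rényi, "On a new law of large numbers," *J. Analyse Math.*, vol. 23, 1970.

[9] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[10] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *Amer. J. Math.*, vol. 93, 1971.

[11] G. Vigeral, "Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces," *ESAIM: COCV*, vol. 16, 2010.

[12] J. Fearnley, R. Ibsen-Jensen, and R. Savani, "One-clock priced timed games are PSPACE-hard," LICS, 2020. arXiv:2001.04458.
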